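# Learning to Imitate Unrelated Agents in a Shared Environment via 2-Layer Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline imitation of a deterministic agent from $N$ demonstrations has worst-case error of order $SH^2/N$, where $S$ is the number of states and $H$ is the horizon. Known ways to remove this quadratic compounding of errors require the transition probabilities, interaction with the environment, or additional assumptions such as coverage. We ask whether it is enough to imitate $n$ arbitrary, unrelated agents that act in the same unknown environment. With $A$ actions, we show that the minimax average imitation gap is, up to logarithmic factors,

$$
\frac{SH^2}{N}\left(\frac1{\sqrt H}+\min\left\{1,\ \sqrt{\frac An},\ \frac{A\sqrt S}{n}\right\}\right),
$$

whenever $N\ge SH$ and $S\gtrsim\log^2A$. Thus about $A\sqrt{H\min\{S,H\}}$ agents are necessary and sufficient to do as well as with a known environment. The upper bound is attained in polynomial time by an algorithm that separates a private agent layer from a shared environment layer. The algorithm corrects the shared layer using the agents' choices of actions. We prove that learners which share only transition counts cannot attain the optimal rate.

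## 1 Introduction

Imitation learning builds a policy from recorded behavior, without a reward signal. Its main difficulty is that errors compound: one wrong action in an unfamiliar state can spoil the rest of an episode (Ross and Bagnell, 2010). For a single deterministic agent in a tabular environment, the price is well understood. Every offline learner has worst-case error of order $SH^2/N$, whereas a learner that knows the transition probabilities achieves $SH^{3/2}/N$ (Rajaraman et al., 2020).

Demonstrations, however, often come from many agents. A fleet operator records many drivers on the same roads and may want to reproduce each of them. The drivers have different goals, so one driver's action says nothing directly about another's. This raises a question that, to our knowledge, has been open: can unrelated agents replace knowledge of the environment, and how many are needed? There are four obstacles.

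— *Unrelated agents.* The agents share no reward, representation or notion of optimality. They may disagree in every state.

— *No coverage.* The data need not contain the state-action pairs that the learner would like to try.

— *Few samples where they matter.* Errors arise in rarely visited states. There, the pooled data may hold only about $n/A$ transitions per action, which can be far too few to estimate a distribution over $S$ states.

— *Selection bias.* A planner prefers actions whose estimated consequences are too favorable. For learners that share only transition counts, this turns out to be a fundamental limitation.

Our starting point is the 2-layer Markov decision process (MDP) that Balazadeh et al. (2022) introduced for switching control among agents. Their idea is to record in the state who is in control, to separate the choice of an action from the environment's response, and to share the second layer across teams. We view each imitator as a team with two members. A clone acts until the first unfamiliar state, and a recovery policy then takes over. All recovery policies are planned in one shared model, which an online learner corrects whenever a recovery policy and a demonstration part ways.

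We bound the error of this algorithm in Theorem 2 and prove a lower bound that matches it up to logarithmic factors in Theorem 3. The excess over the known-environment rate decays first as $n^{-1/2}$ and then, once $n>SA$, as $n^{-1}$. Theorem 5 shows that the faster decay is impossible for learners that use the other agents only through pooled transition counts.

The results concern deterministic Markov agents in finite environments, and they bound the error averaged over agents. The upper bound needs no relation among $S$, $A$, $H$, $N$ and $n$. The lower bound assumes $N\ge SH$, which is the range in which cloning has a nontrivial guarantee, and $S\gtrsim\log^2A$.

## 2 Related work

The closest line of work studies the statistical limits of tabular imitation. Rajaraman et al. (2020) established the offline rate $SH^2/N$. They also introduced Mimic-MD, which attains $SH^{3/2}/N$ with known transitions by treating separately the trajectories that meet an unseen state. We use their decomposition. Rajaraman et al. (2021) proved a lower bound of order $H^{3/2}/N$ for known transitions. Xu et al. (2023) reach error $\varepsilon$ from $\tilde O(SH^{3/2}/\varepsilon)$ demonstrations with unknown transitions, using $\tilde O(H^3S^2A/\varepsilon^2)$ episodes of interaction. Foster et al. (2024) give sharp guarantees for cloning with general policy classes, which remain quadratic in $H$ for time-dependent tabular policies and per-step rewards in $[0,1]$. Our learner has neither the transitions nor interaction.

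A second line uses supplementary data. MILO (Chang et al., 2021) plans pessimistically in a model fitted to $n_o$ logged transitions. Its tabular bound has a model error term $\tilde O(H^2\sqrt{CS^2A/n_o})$, where $C$ is a coverage coefficient. Rafailov et al. (2021) transfer a learned model between imitation tasks empirically. Guarantees for several experts rely on a relation among them, such as a common representation (Arora et al., 2020) or states on which they agree (Sheebaelhamd et al., 2026). We assume neither coverage nor any such relation, and every term in our bound decays as $1/N$ up to logarithms.

Balazadeh et al. (2022) study regret for switching policies and do not consider imitation. They share confidence sets computed from pooled counts. We keep their division into private and shared layers, but Theorem 5 forces us to learn the shared layer differently.

Several other ingredients have precedents. Learning a reward adversarially goes back to Syed and Schapire (2007); see also Shani et al. (2022). Vemula et al. (2023) express a performance difference through model errors along the expert's and the learner's trajectories, and Bhardwaj et al. (2023) train a model adversarially against a reference policy. Herman et al. (2016) infer dynamics from the actions of a near-optimal expert, whereas our agents need not optimize anything. Our model update is a form of Prod (Cesa-Bianchi et al., 2007). We simulate from queues of logged transitions, as in Mandel et al. (2016), and ration the queues with exponential prices, as in online routing (Awerbuch et al., 1993).

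## 3 Offline Imitation as a 2-Layer MDP

An episode has $H$ steps. There are $S$ states at each step and $A$ actions. A state includes its step, so the state space $\mathcal X$ has $SH$ elements. Let $\mathcal Z$ be the set of pairs $z=(x,a)$ with $x$ before the last step. The environment consists of an initial distribution and transition probabilities $P(\cdot\mid z)$, both unknown. We write $d^\pi(x,a)$ and $d^\pi(x)$ for the probabilities that a policy $\pi$ visits $(x,a)$ and $x$.

There are $n$ agents with unknown deterministic Markov policies $\pi_1^*,\dots,\pi_n^*$. The learner receives $N$ independent state-action trajectories from each agent. It returns policies $\hat\pi_1,\dots,\hat\pi_n$, which may be randomized and history dependent. As no reward is observed, we measure a policy against the least favorable one:

$$
\mathrm{Gap}_i(\pi)=\max_{0\le r\le1}\sum_{x,a}r(x,a)\big(d^{\pi_i^*}(x,a)-d^\pi(x,a)\big)=\sum_{x,a}\big(d^{\pi_i^*}(x,a)-d^\pi(x,a)\big)_+ .
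$$

Our goal is to determine

$$
R^*=\inf_{\text{learner}}\ \sup_{\text{environment, agents}}\ \mathbb E\Big[\frac1n\sum_{i=1}^n\mathrm{Gap}_i(\hat\pi_i)\Big].
$$

Assume $N\ge6$ and let $K=\lfloor N/6\rfloor$. From each agent's data we form a *fitting* fold of $K$ trajectories, a *stream* fold of $K$ trajectories and a *replay* fold of $4K$ trajectories. Let $U_i$ be the set of states absent from the fitting fold of agent $i$, and let $p_i=\sum_{x\in U_i}d^{\pi_i^*}(x)$. A Markov policy is *faithful* to agent $i$ if it agrees with $\pi_i^*$ outside $U_i$. The learner can construct such policies from the fitting fold.

We augment the state with a switch value. It is $0$ until the trajectory enters $U_i$, and it is $1$ from that state onward. Each step then has two layers. The agent layer selects an action and is specific to $i$. The environment layer draws the next state from $P$, which depends on neither $i$ nor the switch value.

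Let $\mu_i^\pi(x)$ be the probability that $\pi$ visits $x$ with switch value $1$, and write $\mu_i^*=\mu_i^{\pi_i^*}$. The following decomposition, essentially due to Rajaraman et al. (2020), shows that only behavior after the switch has to be learned (proof in Appendix A.1).

**Lemma 1.** *We have $\mathbb E[p_i]\le SH/K$. Every mixture $\pi$ of policies faithful to agent $i$ satisfies*

$$
\mathrm{Gap}_i(\pi)\le Hp_i\qquad\text{and}\qquad \mathrm{Gap}_i(\pi)\le p_i+\sum_x\big(\mu_i^*(x)-\mu_i^\pi(x)\big)_+ .
$$

## 4 Learning to Imitate Across Multiple Agents

The algorithm maintains three objects:

- A private reward $r_i:\mathcal X\to[0,1]$ marks the states that agent $i$ visits more often than its imitator does.
- A shared model $\theta(\cdot\mid z)$ is used for planning.
- A shared toll $\kappa(t(z))$ discourages pairs whose logged transitions are being used too quickly. Here $t(z)$ is an integer and $\kappa(t)=\min\{1,(3/2)^t\}$.

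Let $w(z)$ and $w(z,x')$ count the visits to $z$ and the transitions from $z$ to $x'$ in all the fitting folds. Define

$$
m=\max\{1,n/A\},\qquad f(v)=\sqrt{v\log(1+S/v)},\qquad \varphi(v)=\min\{1,f(v)/v\}.
$$

The function $f$ is increasing and $\varphi$ is nonincreasing. The parameters of the algorithm are

$$
\gamma=\frac{\varphi(m)}4,\qquad \eta(z)=\frac{\varphi(\min\{w(z)+1,m\})}{12},\qquad t_0=\lceil3\log(nN)\rceil .
$$

---

**Algorithm 1: Shared-Mimic**

*Initialize* $r_i\equiv0$, $t\equiv t_0$ and $\theta(x'\mid z)=\dfrac{w(z,x')+1}{w(z)+S}$. For each $z$, form a queue of the successors of $z$ in all the replay folds. Both the replay trajectories and the $nK$ stream trajectories are taken in orders fixed in advance.

*For* $k=1,\dots,nK$, let $i$ be the agent of the $k$-th stream trajectory, and do the following.

1. **Plan.** Put $c=r_i/H$, and set $V(x)=c(x)$ at the last step. Going backward, for $z=(x,a)$ set
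$$
y(z)=\sum_{x'}\theta(x'\mid z)V(x'),\qquad Q(z)=\big(c(x)+y(z)-\kappa(t(z))\big)_+,\qquad V(x)=Q(x,\pi_k(x)).
$$
Here $\pi_k(x)=\pi_i^*(x)$ for $x\notin U_i$. For $x\in U_i$, the action $\pi_k(x)$ maximizes $Q(x,\cdot)$, and it is arbitrary at the last step.

2. **Compare.** If the stream trajectory avoids $U_i$, end the round. Otherwise, let $\tau^*$ be its suffix starting at its first state $u\in U_i$. Simulate a path $\tau$ from $u$ by following $\pi_k$ and removing each successor from the front of the corresponding queue. Stop at the last step, at a state with $V(x)=0$, or when the required queue is empty.

   Let $I^*(z)$ and $I(z)$ indicate that $\tau^*$ and $\tau$, respectively, make a transition from $z$. Let $g(x)=\mathbb 1[x\in\tau^*]-\mathbb 1[x\in\tau]$.

3. **Update the agent layer.** For each $x$ with $g(x)\ne0$, replace $r_i(x)$ by the projection of $r_i(x)+g(x)/\sqrt{\nu_i(x)}$ onto $[0,1]$. Here $\nu_i(x)$ counts the rounds of agent $i$ with $g(x)\neq0$, including the current one.

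4. **Update the environment layer.** For each $z$, set
$$
\beta(z)=I^*(z)\big(1-2\gamma y(z)\big)-I(z)\big(1+2\gamma y(z)\big),
$$
$$
\theta(x'\mid z)\leftarrow\theta(x'\mid z)\Big(1+\eta(z)\beta(z)\big(V(x')-y(z)\big)\Big),\qquad t(z)\leftarrow t(z)+I(z)-2I^*(z).
$$

*Return* as $\hat\pi_i$ the policy that draws one of the $K$ policies planned for agent $i$ uniformly at random and follows it for the whole episode.

---

Backward induction gives $0\le V\le1$ and $c(x)+y(x,a)\le1$. Since $|\eta\beta|\le1/8$ and $V-y(z)$ has mean zero under $\theta(\cdot\mid z)$, the model remains a strictly positive probability distribution. The algorithm takes $O(nNS^2AH)$ arithmetic operations. Its error is bounded as follows (proof in Appendix A.2).

**Theorem 2.** *For every environment and every $n$ deterministic Markov agents, Algorithm 1 satisfies*

$$
\mathbb E\Big[\frac1n\sum_i\mathrm{Gap}_i(\hat\pi_i)\Big]\le\frac{SH^2}{K}\min\left\{1,\ \frac5{\sqrt H}+14\sqrt{\frac An\log\Big(1+\frac{SA}n\Big)}+\frac{12A}n\log(2SnN)\right\}.
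$$

Since $\log(1+v)\le v$, the middle term is at most $14A\sqrt S/n$.

**Remarks.** The decay as $1/n$ has a simple source. A model error at $z$ matters only through the difference between the demonstrations' and the imitators' use of $z$. Step 4 turns this difference into the regret of an online learner. If $z$ has $w$ pooled samples, that learner starts within $\sqrt{S/w}$ of the truth and makes $O(w)$ updates. Its regret is therefore about $\sqrt{S/w}\cdot\sqrt w=\sqrt S$, and this cost is divided among all $n$ agents. The terms $2\gamma y$ in $\beta$ control the variance accumulated along a path, which gives the rate $\sqrt{A/n}$ when $S$ is large.

## 5 Limits of Learning Across Multiple Agents

Write $\varepsilon_n=\min\{1,\sqrt{A/n},A\sqrt S/n\}$. No learner improves on Theorem 2 by more than logarithmic factors (proof in Appendix A.3).

**Theorem 3.** *Let $H\ge3$, $A\ge2$, $S\ge768\log^2A$ and $N\ge SH$. For every $n$,*

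$$
R^*\ge\rho_1\frac{SH^2}N\Big(\frac1{\sqrt H}+\frac{\varepsilon_n}{\log A}\Big),
$$

*where $\rho_1>0$ is a universal constant. The first term is a lower bound even if the environment is known.*

Together, the two theorems answer the question of the introduction.

**Corollary 4.** *Under the assumptions of Theorem 3, there is a universal constant $\rho_2$ such that*

$$
\rho_1\frac{SH^2}N\Big(\frac1{\sqrt H}+\frac{\varepsilon_n}{\log A}\Big)\le R^*\le\rho_2\frac{SH^2}N\Big(\frac1{\sqrt H}+\varepsilon_n\log(SnN)\Big).
$$

We have $\varepsilon_n\le H^{-1/2}$ exactly when $n\ge A\sqrt{H\min\{S,H\}}$. Up to logarithms, this many agents are necessary and sufficient for the known-environment rate. In particular, $\tilde O(AH)$ agents suffice however large the state space is. At the other extreme, $n\le A$ agents give essentially no worst-case improvement over cloning each agent separately.

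One might hope to obtain the same rate by fitting a model to the pooled data and then imitating each agent separately. Call a learner *count based* if $\hat\pi_i$ depends on the data only through the demonstrations of agent $i$ and the total number of occurrences of each transition $(x,a,x')$. This class includes Mimic-MD run in the pooled empirical model, tabular MILO, and planning with shared count-based confidence sets. The whole class is suboptimal (proof in Appendix A.4).

**Theorem 5.** *Let $A=2$, $S\ge4$, $H\ge3$ and $N\ge SH$, and let $n\le N$ be even. For every count-based learner, there is an instance on which*

$$
\mathbb E\Big[\frac1n\sum_i\mathrm{Gap}_i(\hat\pi_i)\Big]\ge\rho_3\frac{SH^2}{N\sqrt n},
$$

*where $\rho_3>0$ is a universal constant.*

For example, let $S$ be constant and let $n$ be of order $\sqrt H$. Every count-based learner has worst-case error $\Omega(H^{7/4}/N)$, while Algorithm 1 has error $\tilde O(H^{3/2}/N)$. The other agents are therefore more than a source of transitions: it also matters which agent chose which action.

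## 6 Conclusions and Future Work

We have determined, up to logarithmic factors, the minimax error of imitating many unrelated deterministic agents offline. A common environment alone is enough to remove quadratic error compounding. The optimal rate is achieved efficiently by separating private and shared layers, and it cannot be achieved by sharing transition counts alone.

Several questions remain. We have not treated stochastic agents or function approximation. Our lower bound leaves out state spaces smaller than order $\log^2A$, where the rate may be different. It would also be useful to know which logarithmic factors are necessary.

## References

S. Arora, S. Du, S. Kakade, Y. Luo and N. Saunshi. Provable representation learning for imitation learning via bi-level optimization. *ICML*, 2020.

B. Awerbuch, Y. Azar and S. Plotkin. Throughput-competitive on-line routing. *FOCS*, 1993.

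V. Balazadeh, A. De, A. Singla and M. Gomez Rodriguez. Learning to switch among agents in a team via 2-layer Markov decision processes. *TMLR*, 2022. arXiv:2002.04258.

M. Bhardwaj, T. Xie, B. Boots, N. Jiang and C.-A. Cheng. Adversarial model for offline reinforcement learning. *NeurIPS*, 2023.

N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

J. Chang, M. Uehara, D. Sreenivas, R. Kidambi and W. Sun. Mitigating covariate shift in imitation learning via offline data without great coverage. arXiv:2106.03207, 2021.

D. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

M. Herman, T. Gindele, J. Wagner, F. Schmitt and W. Burgard. Inverse reinforcement learning with simultaneous estimation of rewards and dynamics. *AISTATS*, 2016.

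T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 2000.

R. Rafailov, T. Yu, A. Rajeswaran and C. Finn. Visual adversarial imitation learning using variational models. *NeurIPS*, 2021.

N. Rajaraman, L. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

N. Rajaraman, Y. Han, L. Yang, K. Ramchandran and J. Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

L. Shani, T. Zahavy and S. Mannor. Online apprenticeship learning. *AAAI*, 2022.

Z. Sheebaelhamd, L. Viano, V. Cevher and C. Vernade. Split the differences, pool the rest: provably efficient multi-objective imitation. arXiv:2605.12000, 2026.

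U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.

S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.

A. Vemula, Y. Song, A. Singh, J. A. Bagnell and S. Choudhury. The virtues of laziness in model-based RL: a unified objective and algorithms. *ICML*, 2023.

T. Xu, Z. Li, Y. Yu and Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. *UAI*, 2023.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs

### A.1 Proof of Lemma 1

Write $d=d^{\pi_i^*}$. Then $\mathbb E[p_i]=\sum_xd(x)(1-d(x))^K\le SH/K$.

A faithful policy and $\pi_i^*$ can be coupled so that their trajectories agree up to and including the first state in $U_i$. The probability of reaching such a state is at most $p_i$. This proves the first inequality.

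The coupling also shows that the two policies visit each state with switch value $0$ equally often. At $x\notin U_i$ they take the same action, so $x$ contributes $(\mu_i^*(x)-\mu_i^\pi(x))_+$ to the gap. A state $x\in U_i$ contributes at most $d(x)$. Summing proves the second inequality. ∎

### A.2 Proof of Theorem 2

Every $\pi_k$ is faithful to its agent, so Lemma 1 gives the bound $SH^2/K$. This proves the theorem when $n<A$. Assume from now on that $n\ge A$, so that $m=n/A$.

A subscript $k$ denotes the value used in round $k$. In particular, $r_k$ is the reward used for planning and $\kappa_k(z)=\kappa(t_k(z))$. In rounds without a switch, we set $I_k=I_k^*=g_k=0$. Let $D(z)$ and $B(z)$ be the total numbers of visits to $z$ in the stream folds and in the replay folds.

— *An ideal run.* For each $z$, draw an infinite i.i.d. sequence from $P(\cdot\mid z)$, independently of the other sequences and of the fitting and stream folds. Generate the replay trajectories in order, using the $j$-th entry of this sequence at the $j$-th visit to $z$. The replay folds then have the correct law, and the queue of $z$ consists of the first $B(z)$ entries.

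The *ideal run* uses the infinite sequences as its queues. We analyze it first and return to the real run at the end.

Let $\mathcal F_k$ be generated by the fitting folds, the first $k-1$ stream trajectories and the queue entries read before round $k$. Everything computed in Step 1 of round $k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the next stream trajectory and the unread entries are independent and have their original laws.

— *Reducing the gap to the learned rewards.* Fix an agent $i$, and let $k$ range over its $K$ rounds. The first state in $U_i$ has the same law under $\pi_k$ as under $\pi_i^*$. Thus $\tau$ is distributed as the part of a trajectory of $\pi_k$ after the switch, possibly stopped early. It follows that

$$
\mathbb E[g_k(x)\mid\mathcal F_k]\ge\mu_i^*(x)-\mu_i^{\pi_k}(x).
$$

Let $\nu_i(x)=\sum_kg_k(x)^2$ be the final value of the counter. By orthogonality of martingale differences,

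$$
\mathbb E\Big|\sum_k\big(g_k(x)-\mathbb E[g_k(x)\mid\mathcal F_k]\big)\Big|\le\sqrt{\mathbb E\nu_i(x)} .
$$

Combining these two facts with Lemma 6 gives

$$
K\,\mathbb E\big(\mu_i^*(x)-\mu_i^{\hat\pi_i}(x)\big)_+\le\mathbb E\sum_kr_k(x)g_k(x)+\tfrac52\sqrt{\mathbb E\nu_i(x)} .
$$

A round with a switch has at most two nonzero values of $g_k$ at each step. Hence the sum of $\mathbb E\nu_i(x)$ over the $S$ states of one step is at most $2K\mathbb E[p_i]\le2SH$. By Cauchy–Schwarz, $\sum_x\sqrt{\mathbb E\nu_i(x)}\le\sqrt2\,SH^{3/2}$. Applying Lemma 1 and summing over agents, we obtain

$$
K\sum_i\mathbb E\,\mathrm{Gap}_i(\hat\pi_i)\le5nSH^{3/2}+\mathbb E\sum_{k=1}^{nK}\langle r_k,g_k\rangle. \tag{1}
$$

— *Bounding one round.* Fix a round with a switch at $u$, and drop the subscript $k$. Define

$$
\psi(v)=v-\gamma v^2,\qquad\chi(v)=v+\gamma v^2 .
$$

Recall that $\gamma\le1/4$. On $[0,1]$, we have $\psi'\in[1-2\gamma,1]$ and $\chi'\in[1,1+2\gamma]$. For a transition from $z=(x,a)$ to $x'$, write $y=y(z)$, $\kappa=\kappa(t(z))$ and $\delta=V(x')-y$.

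On a transition of $\tau^*$, we have $V(x)\ge Q(z)\ge y+c(x)-\kappa$. Indeed, $\pi_k(x)$ either equals $a$ or maximizes $Q(x,\cdot)$. The mean value theorem and the exact expansion of $\psi$ around $y$ give

$$
\psi(V(x))\ge\psi(y)+(1-2\gamma)c(x)-\kappa,\qquad \psi(y)=\psi(V(x'))-\psi'(y)\delta+\gamma\delta^2 .
$$

At the last state, $\psi(V(x))\ge(1-2\gamma)c(x)$. Write $c(\tau^*)$ for the sum of $c$ over the states of $\tau^*$. Telescoping over its transitions yields

$$
\psi(V(u))\ge(1-2\gamma)c(\tau^*)-\sum_{\tau^*}\big[\kappa+\psi'(y)\delta-\gamma\delta^2\big]. \tag{2}
$$

On a transition of $\tau$, we have $V(x)>0$, and so $V(x)=y+c(x)-\kappa$. In the same way,

$$
\chi(V(x))\le\chi(y)+(1+2\gamma)c(x)-\kappa,\qquad \chi(y)=\chi(V(x'))-\chi'(y)\delta-\gamma\delta^2 .
$$

At the last state of $\tau$, the value $V(x)$ is $0$ or $c(x)$, so $\chi(V(x))\le(1+2\gamma)c(x)$. Hence

$$
\chi(V(u))\le(1+2\gamma)c(\tau)-\sum_{\tau}\big[\kappa+\chi'(y)\delta+\gamma\delta^2\big]. \tag{3}
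$$

Since $\psi\le\chi$ and $c(\tau^*),c(\tau)\le1$, Eqs. (2) and (3) imply

$$
\frac{\langle r,g\rangle}H=c(\tau^*)-c(\tau)\le4\gamma+\sum_{\tau^*}\big[\kappa+\psi'(y)\delta-\gamma\delta^2\big]-\sum_\tau\big[\kappa+\chi'(y)\delta+\gamma\delta^2\big].
$$

On either path, whether a transition is made from $z$ is decided before its successor is drawn, and that successor has law $P(\cdot\mid z)$. In expectation, we may therefore replace $\delta$ and $\delta^2$ by

$$
e_k(z)=\sum_{x'}P(x'\mid z)\big(V_k(x')-y_k(z)\big),\qquad \omega_k(z)=\sum_{x'}P(x'\mid z)\big(V_k(x')-y_k(z)\big)^2 .
$$

Note that $\beta=I^*\psi'(y)-I\chi'(y)$. Moreover, the expected number of rounds with a switch is at most $K\sum_i\mathbb E[p_i]\le nSH$. Therefore

$$
\frac1H\,\mathbb E\sum_k\langle r_k,g_k\rangle\le4\gamma nSH+\sum_{z\in\mathcal Z}\mathbb E\big[\mathrm{Toll}(z)+\mathrm{Model}(z)\big], \tag{4}
$$

where, suppressing $z$ on the right-hand sides,

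$$
\mathrm{Toll}(z)=\sum_k\kappa_k(I_k^*-I_k),\qquad \mathrm{Model}(z)=\sum_k\big[\beta_ke_k-\gamma(I_k^*+I_k)\omega_k\big].
$$

— *Bounding the tolls.* Let $\Phi(t)=\sum_{j<t}\kappa(j)$, where $j$ ranges over the integers. Then $\Phi\ge0$ and $\Phi(t_0)=t_0+2$. We claim that

$$
\kappa(t_k)(I_k^*-I_k)\le\Phi(t_k)-\Phi(t_{k+1}).
$$

If $I_k=I_k^*$, the left side is zero and $t$ does not increase. If only $I_k=1$, both sides equal $-\kappa(t_k)$. If only $I_k^*=1$, the right side is

$$
\kappa(t_k-1)+\kappa(t_k-2)\ge\big(\tfrac23+\tfrac49\big)\kappa(t_k)\ge\kappa(t_k).
$$

Summing over rounds gives

$$
\mathrm{Toll}(z)\le t_0+2. \tag{5}
$$

The tolls also limit the use of the queues. If $I_k(z)=1$, then $Q_k(z)>0$, so $\kappa_k(z)<1$ and $t_k(z)\le-1$. Applying this to the last round with $I_k(z)=1$, if there is one, shows that

$$
\sum_kI_k(z)\le(2D(z)-t_0)_+,\qquad\text{and hence}\qquad\sum_k\big(I_k^*(z)+I_k(z)\big)\le3D(z). \tag{6}
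$$

— *Bounding the model term.* Fix $z$ and suppress it. Take logarithms in the update of $\theta$, and use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. Averaging over $x'\sim P(\cdot\mid z)$ and using $\beta_k^2\le3(I_k^*+I_k)$, we get

$$
\mathrm{KL}(P\|\theta_k)-\mathrm{KL}(P\|\theta_{k+1})\ge\eta\beta_ke_k-3\eta^2(I_k^*+I_k)\omega_k .
$$

Sum over $k$. Since $3\eta\ge\gamma$ and $\omega_k\le1$, Eq. (6) yields

$$
\mathrm{Model}(z)\le\frac{\mathrm{KL}(P\|\theta_1)}\eta+3(3\eta-\gamma)D .
$$

Put $v=\min\{w+1,m\}\in[1,m]$. Given $w$, the successors of $z$ in the fitting folds are i.i.d. from $P(\cdot\mid z)$, because $w$ is determined before the transitions of that step are drawn. By Lemma 7(c),

$$
\mathbb E\Big[\frac{\mathrm{KL}(P\|\theta_1)}\eta\ \Big|\ w\Big]\le\frac{12\log(1+S/v)}{\varphi(v)}=12\max\{\log(1+S/v),f(v)\}\le12\log(1+S)+12f(m).
$$

The quantity $3\eta-\gamma$ vanishes if $w+1\ge m$. Otherwise, it is at most $f(m)/(4(w+1))$. The counts $D$ and $w$ are independent and have the same mean, and $w$ is a sum of independent Bernoulli variables. Lemma 7(b) thus gives $\mathbb E[D/(w+1)]\le1$. Consequently,

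$$
\mathbb E\,\mathrm{Model}(z)\le13f(m)+12\log(1+S). \tag{7}
$$

— *Returning to the real run.* By Eq. (6), the real and ideal runs coincide unless $2D(z)-B(z)>t_0$ for some $z$. The counts $D(z)$ and $B(z)$ are independent sums of independent Bernoulli variables, with means $\lambda$ and $4\lambda$ for some $\lambda\ge0$. Markov's inequality and Lemma 7(a) give

$$
\Pr(2D-B>t_0)\le(2/3)^{t_0}\,\mathbb E\big[(9/4)^D\big]\,\mathbb E\big[(2/3)^B\big]\le(2/3)^{t_0}e^{5\lambda/4-4\lambda/3}\le\frac1{nN}.
$$

Gaps lie in $[0,H]$ and $|\mathcal Z|\le SAH$. Passing to the real run therefore increases the expected average gap by at most $SAH^2/(nN)$.

Finally, combine Eqs. (1), (4), (5) and (7), and use $4\gamma\le f(m)/m$. The expected average gap is at most

$$
\frac{SH^2}K\Big[\frac5{\sqrt H}+14\frac{f(m)}m+\frac{t_0+3+12\log(1+S)}m\Big].
$$

As $nN\ge6$, the last numerator is at most $12\log(2SnN)$. Substituting $m=n/A$ completes the proof. ∎

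### A.3 Proof of Theorem 3

— *A family of environments.* This construction needs only $S\ge4$, $H\ge3$ and $N\ge SH$. Let $s=\lfloor(S-1)/3\rfloor\ge S/6$ and $T=\lfloor H/3\rfloor\ge H/5$. At each step there are a waiting state, $s$ *junctions* labeled $1,\dots,s$, and $2s$ absorbing *sinks* $(j,\pm1)$ with $j\le s$. Any remaining states are unreachable.

An episode starts in the waiting state, whose transitions do not depend on the action. For a parameter $\alpha\le1$, we choose these transitions so that each of the $sT$ junctions at steps $2,\dots,T+1$ is visited with probability exactly $\alpha/N$. With the remaining probability, the episode waits until the end. This is possible because $sT/N\le1/9$.

Every action at a junction leads to a sink, so an episode visits at most one junction. Away from the junctions, all agents take the same fixed action.

Let $\hat\pi_i(a\mid u)$ be the probability that $\hat\pi_i$ takes action $a$, given that it visits junction $u$. For a set $\Gamma$ of sinks, consider the reward that equals one on $\Gamma$ during the last $H-T-1\ge H/3$ steps and zero elsewhere. Since gaps are nonnegative,

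$$
\mathrm{Gap}_i(\hat\pi_i)\ge\frac{\alpha H}{3N}\sum_u\Big[P(\Gamma\mid u,\pi_i^*(u))-\sum_a\hat\pi_i(a\mid u)P(\Gamma\mid u,a)\Big]. \tag{8}
$$

We use two priors over instances, one for each term of the theorem.

— *The first term.* Take $\alpha=1$. At a junction labeled $j$, action $1$ leads to $(j,+1)$ and every other action leads to $(j,-1)$. This environment is fixed and may be revealed to the learner. The agents' actions at the junctions are independent and uniform on $\{1,2\}$.

Fix an agent $i$. Let $X_j$ count the junctions labeled $j$ at which it takes action $1$, and let $\hat X_j$ be the sum of $\hat\pi_i(1\mid u)$ over all $T$ junctions labeled $j$. Maximizing Eq. (8) over $\Gamma$ gives

$$
\mathrm{Gap}_i(\hat\pi_i)\ge\frac H{3N}\sum_j|X_j-\hat X_j| .
$$

Let $T_j$ count the junctions labeled $j$ that are absent from the agent's demonstrations. Given the data, $X_j$ is a constant plus a $\mathrm{Bin}(T_j,1/2)$ variable. By symmetry, its mean is a median. Lemma 8(a) therefore bounds the conditional expectation of $|X_j-\hat X_j|$ from below by $\sqrt{T_j/8}\ge T_j/\sqrt{8T}$. Since $\mathbb ET_j=T(1-1/N)^N\ge T/4$,

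$$
\mathbb E\,\mathrm{Gap}_i(\hat\pi_i)\ge\frac{Hs\sqrt T}{12\sqrt8\,N}=\Omega\Big(\frac{SH^{3/2}}N\Big).
$$

— *The prior for the second term.* Divide the agents into $G=\lfloor A/2\rfloor$ groups, possibly empty, of size at most $M=\lceil n/G\rceil\le4m$. Put $\ell=\log A$ and

$$
q=\min\big\{s,\ \max\{M,\lceil128\ell^2\rceil\}\big\},\qquad\alpha=\min\Big\{\frac15,\ \frac q{384M\ell}\Big\}.
$$

The assumption on $S$ gives $q\ge128\ell^2$. We also have $\min\{s,M\}\le q\le131\ell^2M$.

Draw independent uniform vectors $\sigma_{u,b}\in\{\pm1\}^q$ for every junction $u$ and group $b$, and $\xi_i\in\{\pm1\}^q$ for every agent $i$. At $u$, the environment draws $j$ uniformly from $\{1,\dots,q\}$. Action $2b-1$ then leads to $(j,\sigma_{u,b}(j))$, and action $2b$ leads to $(j,-\sigma_{u,b}(j))$. If $A$ is odd, the last action copies action $1$.

Let $\Gamma_i=\{(j,\xi_i(j)):j\le q\}$. The two actions of group $b$ reach $\Gamma_i$ with probabilities

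$$
\frac12\pm\frac{\langle\sigma_{u,b},\xi_i\rangle}{2q}.
$$

Agent $i$ takes the better of the two actions of its own group, with ties broken in a fixed way. By Lemma 8(a), its expected probability of reaching $\Gamma_i$ from $u$ is at least $\frac12+\frac1{2q}\sqrt{q/2}$.

We reveal all the vectors $\xi_i$ to the learner. Let $\bar\sigma_{u,b}$ be the posterior mean of $\sigma_{u,b}$. The learner's expected probability of reaching $\Gamma_i$ from $u$ is at most

$$
\frac12+\frac1{2q}\,\mathbb E\max_b|\langle\bar\sigma_{u,b},\xi_i\rangle| . \tag{9}
$$

— *Bounding the posterior means.* Let $W$ record, for each demonstration, the junction it visits, if any, and the index $j$ of its sink. Then $W$ is independent of all the vectors $\sigma$ and $\xi$. Let $L_{u,b}$ count the demonstrations of group $b$ that visit $u$.

Given $W$ and $\xi$, the rest of the data consists of two bits for each visit to a junction: the action within the group's pair, and the sign of the sink. The $2L_{u,b}$ bits belonging to $(u,b)$ are a deterministic function of $\sigma_{u,b}$. Thus the posterior of $\sigma_{u,b}$ is uniform on one cell of a partition of $\{\pm1\}^q$ into at most $4^{L_{u,b}}$ cells. This partition depends only on $W$ and on the vectors $\xi$ of those members of group $b$ that visit $u$.

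Lemmas 8(c) and 7(a) give

$$
\mathbb E\exp\big(\|\bar\sigma_{u,b}\|_2^2/2\big)\le\mathbb E\,4^{L_{u,b}}\le e^{3\alpha M}.
$$

Summing over $b$ and applying Jensen's inequality,

$$
\mathbb E\max_b\|\bar\sigma_{u,b}\|_2^2\le2(\ell+3\alpha M). \tag{10}
$$

— *Comparing the learner with the agent.* Fix $i$ and $u$. Let $b(i)$ be the group of agent $i$, and let $E$ be the event that some demonstration of agent $i$ visits $u$. This event is determined by $W$, and $\Pr(E)\le\alpha$.

Define $\sigma_b'=\bar\sigma_{u,b}$, except that $\sigma'_{b(i)}=0$ on $E$. By the description of the partitions above, the family $(\sigma_b')_b$ is independent of $\xi_i$. Lemma 8(b), Eq. (10) and the choice of $q$ and $\alpha$ give

$$
\mathbb E\max_b|\langle\sigma_b',\xi_i\rangle|\le2\sqrt{\ell(\ell+3\alpha M)}\le2\sqrt{\frac q{128}+\frac q{128}}=\frac{\sqrt q}4 .
$$

For the omitted vector, conditional Jensen's inequality and Lemma 8(a) give

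$$
\mathbb E\big[\mathbb 1_E|\langle\bar\sigma_{u,b(i)},\xi_i\rangle|\big]\le\mathbb E\big[\mathbb 1_E|\langle\sigma_{u,b(i)},\xi_i\rangle|\big]\le\alpha\sqrt q\le\frac{\sqrt q}5 .
$$

The expectation in Eq. (9) is thus at most $9\sqrt q/20$. Since $1/\sqrt2-9/20>1/4$, each summand of Eq. (8) with $\Gamma=\Gamma_i$ has expectation at least $1/(8\sqrt q)$. Therefore

$$
\mathbb E\,\mathrm{Gap}_i(\hat\pi_i)\ge\frac{HsT}{24N}\cdot\frac\alpha{\sqrt q},\qquad
\frac\alpha{\sqrt q}=\min\Big\{\frac1{5\sqrt q},\frac{\sqrt q}{384M\ell}\Big\}\ge\frac1{384\ell}\min\Big\{\frac1{\sqrt M},\frac{\sqrt s}M\Big\}.
$$

Since $M\le4m$, $s\ge S/6$ and $T\ge H/5$, the expected gap is $\Omega\big(SH^2\varepsilon_n/(N\log A)\big)$.

Both bounds hold for every agent. The minimax risk is at least each of the two Bayes risks, and hence at least their average. ∎

### A.4 Proof of Theorem 5

Use the family of Appendix A.3 with $\alpha=1/16$ and only two sinks, called $+1$ and $-1$. Call the actions $\pm1$ as well, and put $\Delta=1/(2\sqrt n)$.

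Draw an independent uniform sign $\sigma_u$ for each junction. At $u$, action $a$ leads to sink $a\sigma_u$ with probability $(1+\Delta)/2$, and to the other sink otherwise. Half of the agents have the known type $\xi_i=+1$, and the others have type $\xi_i=-1$. Agent $i$ takes action $\xi_i\sigma_u$. Taking the other action lowers the probability of sink $\xi_i$ by $\Delta$.

Fix $i$ and $u$. Reveal all the other signs, and all demonstrations that pass through other junctions, together with their owners. The law of this information does not depend on $\sigma_u$. Given it, each remaining demonstration visits $u$ independently with probability

$$
p=\frac{\alpha/N}{1-\alpha(sT-1)/N}\le\frac1{15N}.
$$

The data available for computing $\hat\pi_i$ are determined by the revealed information, the remaining demonstrations of agent $i$, and the counts of action-sink pairs at $u$ among the other agents.

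Let $M_+$ and $M_-$ count the remaining demonstrations of the other agents of each type. Their difference has mean at most $N$ in absolute value and variance at most $nN\le N^2$. Hence $\mathbb E|M_+-M_-|\le2N$. Set aside the remaining demonstrations of agent $i$ and $|M_+-M_-|$ demonstrations of the more numerous type. The probability that any of these visits $u$ is at most $3Np\le1/5$.

The rest contain equally many demonstrations of each type. Their two action counts at $u$ therefore have the same joint law under both values of $\sigma_u$, and the expected total is at most $nNp\le n/15$. Given these counts, each observed sink contributes a divergence

$$
\Delta\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2=\frac1n
$$

between the two hypotheses. By the chain rule and Pinsker's inequality, the laws of the available data under $\sigma_u=+1$ and $\sigma_u=-1$ are within total variation distance $1/5+\sqrt{1/30}<1/2$.

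Thus $\hat\pi_i$ takes the wrong action at $u$ with probability at least $1/4$. Eq. (8) with $\Gamma=\{\xi_i\}$ gives

$$
\mathbb E\,\mathrm{Gap}_i(\hat\pi_i)\ge\frac{\alpha HsT\Delta}{12N}=\Omega\Big(\frac{SH^2}{N\sqrt n}\Big)
$$

for every $i$. Averaging over $i$ and choosing the least favorable signs completes the proof. ∎

## B Useful lemmas

The facts in this appendix are standard.

**Lemma 6** (Zinkevich, 2003). *Let $g_1,\dots,g_\nu\in\{\pm1\}$ and $r_1\in[0,1]$. Let $r_{j+1}$ be the projection of $r_j+g_j/\sqrt j$ onto $[0,1]$. Then*

$$
\Big(\sum_jg_j\Big)_+\le\sum_jr_jg_j+\tfrac32\sqrt\nu .
$$

*Proof.* For $r\in[0,1]$, nonexpansiveness of the projection gives

$$
g_j(r-r_j)\le\frac{\sqrt j}2\big[(r-r_j)^2-(r-r_{j+1})^2\big]+\frac1{2\sqrt j}.
$$

The first terms sum to at most $\sqrt\nu/2$, and the second terms sum to at most $\sqrt\nu$. Maximize over $r\in\{0,1\}$. ∎

**Lemma 7.** *Let $X$ be a sum of independent Bernoulli variables, with $\mathbb EX=\lambda$.*

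*(a) For $v>0$, we have $\mathbb E[v^X]\le e^{\lambda(v-1)}$.*

*(b) We have $\lambda\,\mathbb E[1/(X+1)]\le1$.*

*(c) Given $w$ i.i.d. samples from a distribution $P$ on $S$ points, with counts $w(x)$, let $\theta(x)=(w(x)+1)/(w+S)$. Then $\mathbb E\,\mathrm{KL}(P\|\theta)\le\log\frac{w+S}{w+1}$.*

*Proof.* Part (a) follows from $1+p(v-1)\le e^{p(v-1)}$. For (b), write $1/(X+1)=\int_0^1v^X\,dv$ and apply (a). For (c), the same integral gives $\mathbb E[1/(w(x)+1)]\le1/((w+1)P(x))$ whenever $P(x)>0$. Jensen's inequality then yields $\mathbb E\log(P(x)/\theta(x))\le\log\frac{w+S}{w+1}$. Average over $x\sim P$. ∎

**Lemma 8.** *Let $\sigma$ be uniform on $\{\pm1\}^q$.*

*(a) We have $\sqrt{q/2}\le\mathbb E|\sum_j\sigma(j)|\le\sqrt q$.*

*(b) For fixed $v_1,\dots,v_G\in\mathbb R^q$, we have $\mathbb E\max_b|\langle v_b,\sigma\rangle|\le\sqrt{2\log(2G)}\,\max_b\|v_b\|_2$.*

*(c) Partition $\{\pm1\}^q$ into $J$ nonempty cells, and let $\bar\sigma$ be the mean of the cell containing $\sigma$. Then $\mathbb E\exp(\|\bar\sigma\|_2^2/2)\le J$.*

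*Proof.* Part (a) is the Khintchine inequality with the constant of Szarek (1976). Part (b) is the finite class lemma of Massart (2000). For (c), consider a cell with probability $\rho$ and mean $v$. Jensen's inequality on this cell gives

$$
\rho\,e^{\|v\|_2^2}\le\mathbb E\,e^{\langle v,\sigma\rangle}\le e^{\|v\|_2^2/2}.
$$

Thus $\rho\,e^{\|v\|_2^2/2}\le1$. Sum over the cells. ∎
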